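# Plain SGD on Shallow ReLU Networks Learns Every Target on Cluster-Structured Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data sets consist of a large number of noisy measurements of a few hidden factors. Cornacchia and Massoulié modeled this by clusters of features attached to latent bits. They proved that a layerwise variant of gradient descent learns any function of the bits from $O(\log^2 d)$ samples when the signal power $v$ is proportional to the dimension $d$. We prove a stronger guarantee for plain online SGD on a two-layer ReLU network, with constant step sizes and no projection, weight decay or added noise. For every target, the last iterate reaches any fixed accuracy with sample size and width independent of $d$, as soon as $v$ exceeds a constant multiple of $\sqrt d$. No algorithm can do this when $v=o(\sqrt d)$. The theorem covers all labelings of mixtures with separated, equal-norm means, and it allows degenerate initializations. For $v=o(d)$ the sampling noise is essential: with the same hyperparameters, both the tangent model and gradient descent on the population loss fail. The proof rests on an entropy inequality showing that SGD cannot keep its neurons concentrated.

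## 1 Introduction

When many input coordinates carry the same information, learning should cost only as much as the few underlying factors require. Cornacchia and Massoulié [CM26] asked whether gradient-based training of a shallow network achieves this without being told what the factors are. Their experiments with ordinary SGD suggest that it does. Their theorems concern another procedure: one gradient step on the first layer, a fresh draw of the biases, and a convex fit of the second layer. For general targets they also need a polynomial activation and signal power $v=\Theta(d)$.

Ordinary SGD is harder to analyze. Suppose there are $N$ latent bits and $v=o(d)$. A randomly initialized neuron then responds almost entirely to noise, and its projection on the latent space is close to zero. The tangent kernel on the $2^N$ latent states tends to a matrix of rank $N+1$, so lazy-training arguments do not apply. The limiting distribution of neurons is a point mass, so mean-field convergence theorems that assume a spread initialization do not apply either. For a parity target, the population gradient does not move this point mass in any latent direction.

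We show that the uninformative coordinates remove the obstruction. Through them, each sample activates a different random subset of the neurons. Neurons at the same latent position therefore receive different updates and drift apart. The difficulty is that the gradient may pull them together again. We prove that it cannot do so for long, and deduce global convergence for every target, throughout the range of signal powers in which dimension-free learning is possible.

## 2 Related Work

**Gradient Descent on Structured Inputs.** The closest work is [CM26]. Besides the result above, it treats ReLU networks on equal binary symmetric clusters down to polylogarithmic $v$. That theorem uses layerwise training, a deterministic initialization, a margin condition on the target, and $\tilde O(d/v)$ samples.

For the four-cluster XOR problem, gradient descent on the first layer is known to succeed with a dimension-free sample size when $v\gtrsim d$ [FCB23], and down to $v\gtrsim\sqrt d$ [XWF+24]. These proofs follow the alignment of the neurons with the four means. Refinetti et al. [RGKZ21] study the same problem with order $d$ samples. Arbitrary labels are allowed in [LL18], for clusters whose diameter is small compared with their separation, which here means $v\gtrsim d$. The preprint [DN26] analyzes ordinary SGD on Gaussian mixtures where the initial tangent space already contains a good classifier. Spiked and anisotropic single-index models are studied in [MWSE23, BMI25]. We know of no earlier dimension-free guarantee for unmodified SGD and arbitrary targets when $v=o(d)$.

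**Global Convergence and the Role of Noise.** Lazy training [COB19] uses a non-degenerate initial kernel. Mean-field results use a spread initialization [CB18] or injected Langevin noise [MMN18]. Tsipory et al. [TGH+26] prove global convergence of noisy training by a second-law argument. Our noise comes only from the data. It is discrete, depends on the position and on the residual, and has no known Gibbs measure. Noise of this kind can make neurons collapse [CKYG23]. Separations between SGD and full-batch descent are known for specially constructed models [AKM+21].

**Tools.** Measuring the spread of a diffusion by its entropy goes back to Nash [Nas58], and the link between entropy and time reversal to Föllmer [Föl85]. Using the proximal point and the Moreau envelope to analyze SGD is due to Davis and Drusvyatskiy [DD19]. We need a finer estimate than theirs, for the loss at the proximal point.

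## 3 Summary of Results

In the model of [CM26], the coordinates are partitioned into clusters $C_1,\dots,C_N$. One draws $s\sim\mathrm{Unif}\{\pm1\}^N$ and independent sub-Gaussian variables $\xi_j$ with means $m_j$. One observes $x_j=s_i\xi_j$ for $j\in C_i$, and $y=f(s)$. We choose units so that the average noise variance is one, and write
$$v_i=\sum_{j\in C_i}m_j^2,\qquad v=\sum_{i}v_i .$$
The model is *identifiable* if $\min_i v_i/v$ is bounded below.

**Example 1 (Gaussian clusters).** If $\xi_j\sim\mathcal N(m_j,1)$, then $x$ is a mixture of $2^N$ Gaussians centered at the vertices of a box. The case $N=2$, $y=s_1s_2$ is the XOR problem.

**Example 2 (Binary symmetric clusters).** If $\xi_j\in\{\pm1\}$ has mean $\pm\beta$, each feature is a noisy copy of a latent bit or of its negation. After normalization, $v=d\beta^2/(1-\beta^2)$.

**Informal Theorem 1.** *Fix $N$, the identifiability constant and an accuracy $\delta$. There are constants $T,n,C$ such that, whenever $v\ge C\sqrt d$, plain SGD on a two-layer ReLU network of width $n$ learns any $f:\{\pm1\}^N\to[-1,1]$ to error $\delta$ from $T$ samples.*

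In Example 2, it suffices that each feature has correlation of order $d^{-1/4}$ with its latent bit. Section 5 shows that this order is optimal and that the sampling noise is needed.

## 4 Setting and Formal Result

**Data Model.** The key property of clustered features for us is that all latent states have the same signal power. We work in that generality.

**Definition 1 (Equal-power mixture).** Let $K\ge2$, $\Delta\in(0,1]$ and $L\ge1$. Draw $k\sim\mathrm{Unif}[K]$ and set $x=\mu_k+\zeta\in\mathbb R^d$ and $y=f_k\in[-1,1]$. We assume:

- $|\mu_k|^2=v\le Ld$ for all $k$, and $\mu_j\cdot\mu_k\le(1-\Delta)v$ for $j\ne k$;
- given $k$, the coordinates of $\zeta$ are independent and centered, with fourth moments at most $L$ and variances summing to $d$.

Cluster-structured features satisfy this definition with $K=2^N$ and $\Delta=\min_i v_i/v$.

**Architecture.** We use
$$\mathrm{NN}(x)=\sum_{h=1}^n a_h\,\mathrm{ReLU}(w_h\cdot x+b_h).$$
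For a run of $T$ steps, the *standard initialization* is $w_h\sim\mathcal N(0,I_d/d)$, $b_h=0$ and $a_h=\varsigma_h\sqrt T/n$, with independent uniform signs $\varsigma_h$.

More generally, an initialization is *admissible* if $a_h=\varsigma_h\sqrt T/n$ and $w_h$ is the sum of a vector $\tilde w_h$ and an independent $\mathcal N(0,I_d/d)$ vector. Here the triples $(\varsigma_h,\tilde w_h,b_h)\in\{\pm1\}\times\mathrm{span}(\mu_1,\dots,\mu_K)\times\mathbb R$ are i.i.d. from any law satisfying
$$v|\tilde w_h|^2+b_h^2\le L,\qquad \sqrt T\,\big|\mathbb E[\varsigma_h\mathrm{ReLU}(w_h\cdot\mu_k+b_h+g)]\big|\le1\quad\text{for all }k,$$
with $g\sim\mathcal N(0,1)$ independent. The second condition says that the initial predictions are bounded. The standard initialization is admissible.

**Algorithm.** At each step we draw one fresh sample, compute $e=y-\mathrm{NN}(x)$ and $\chi_h=\mathbf 1\{w_h\cdot x+b_h>0\}$, and update all parameters simultaneously:
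$$w_h\leftarrow w_h+\gamma\, e\,a_h\chi_h\,x,\qquad b_h\leftarrow b_h+v\gamma\, e\,a_h\chi_h,\qquad a_h\leftarrow a_h+\gamma' e\,\mathrm{ReLU}(w_h\cdot x+b_h).\tag{1}$$
This is SGD on the square loss. The bias step $v\gamma$ amounts to treating the bias as the weight of a constant input $\sqrt v$.

**Main Result.**

**Theorem 1.** *For every $L$ there is a constant $C_*$ with the following property. Consider any equal-power mixture, any labels and any admissible initialization. Let $T\ge3$ and $\eta$ satisfy*
$$\exp\big(-\sqrt{\Delta\log T}/C_*\big)\le\eta\le(K\log T)^{-C_*}.\tag{2}$$
*Assume that*
$$v\ge T^7\sqrt d,\qquad T^4\le n\le e^{\sqrt T},\qquad \gamma=\frac{\eta n}{2vT},\qquad 0\le\gamma'\le\frac1{nT^5}.$$
*Then, with probability at least $1-T^{-1/5}$, the network obtained after $T$ steps of (1) satisfies*
$$\mathbb E_{x,y}\big[(y-\mathrm{NN}(x))^2\big]\le\eta^{1/3}.$$

Given $\delta\in(0,1/2)$, take $\eta=(\delta\Delta/K)^{C_1}$ with $C_1$ large, and the least $T$ allowed by the first inequality in (2). This gives error and failure probability at most $\delta$ with
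$$T=\exp\Big(O\big(\Delta^{-1}\log^2\tfrac{K}{\Delta\delta}\big)\Big)\ \text{ samples},\qquad n=T^4\ \text{ neurons}.$$
Neither depends on $d$ or on the target.

**Remark 1.** The two layers may share one step size: $\gamma'=\gamma$ is allowed once $v\ge n^2T^4$, hence for all large $d$. The second layer then moves very little. The target is fitted by the non-convex dynamics of the first layer.

**Remark 2.** An admissible initialization needs no symmetry, and the law of $(\tilde w_h,b_h)$ needs no spread. It may, for instance, be supported on a few points chosen adversarially with knowledge of the target.

**Remark 3.** The dependence on $K$ and $1/\delta$ is quasi-polynomial, whereas the bounds in [CM26] are polynomial in $1/\delta$. We have not optimized any exponent.

### 4.1 Proof Outline for Theorem 1

Each latent state corresponds to a unit vector $z_k$, and each neuron to a latent position $u$. A sample in state $k$ with error $e$ moves the neuron by $\varepsilon e\varsigma z_k$ with probability $\Phi(u\cdot z_k)$, where $\varepsilon=\eta/\sqrt T$ and $\Phi$ is the Gaussian distribution function. Otherwise the neuron stays put. Lemma 1 justifies this description, using a law of large numbers that is uniform over error sequences.

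One step changes the entropy of $u$ by a nonnegative *production* term and a *volume* term of either sign. The volume term is an average of $\varepsilon e\varsigma|z_k|^2S''(u\cdot z_k)$, where $S$ is the Gaussian smoothing of the ReLU. Now
$$|z_k|=1\qquad\text{and}\qquad S''(t)=S(t)-tS'(t).$$
The average of $\varsigma S$ is the network output divided by $\sqrt T$, and the term with $tS'$ telescopes. The total entropy production is therefore $O(\log T)$, as long as the output and the second moment of $u$ stay bounded (Lemma 2).

Small production means that the law of $u$ is regular enough to integrate by parts (Lemma 3). This has two consequences. First, the noise adds very little to the loss at the proximal point, which keeps the output and the second moment bounded (Lemmas 4–6). Second, the neurons cannot concentrate near the zeros of the gradient, so a small gradient forces a small residual (Lemma 7).

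## 5 Special Cases: Binary Symmetric and Gaussian Clusters

The condition $v\gtrsim\sqrt d$ cannot be weakened. The next bound is a version of the known $d/v^2$ barrier for mixtures [Nda22].

**Proposition 1.** *In Example 2, let the signs of the means be independent and uniform. For any $f:\{\pm1\}^N\to[-1,1]$, every learner using $T$ samples has expected square error at least $\mathrm{Var}(f)-4v\sqrt{T/d}$.*

With the standard initialization, (1) is equivariant under sign changes of the coordinates. For this algorithm, the bound therefore holds for each fixed choice of signs.

The next result shows that Theorem 1 is explained neither by linearization nor by the population gradient.

**Proposition 2.** *In Example 1, let $N\ge2$ and $f(s)=s_1\cdots s_N$. Fix $n,T,\eta$, take step sizes as in Theorem 1, and use the standard initialization. Let $d\to\infty$ with $v\to\infty$ and $v=o(d)$. With probability tending to one:*

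*(a) every function in the tangent space of the network at initialization has square error at least $1-o(1)$;*

*(b) if the updates in (1) are replaced by their expectations, the square error after any fixed number of steps is at least $1-o(1)$.*

Thus for $\sqrt d\ll v\ll d$, $T$ steps with one sample each learn the parity, while $T$ steps with infinitely many samples each do not. Both propositions are proved in Appendix C.

## 6 Conclusion

Plain SGD on a shallow ReLU network learns every function of the latent variables at dimension-free cost, down to the smallest order of signal power at which any method can. The noise in the features supplies the diversity among neurons that the initialization lacks. Three questions remain. One is the sample complexity of (1) when $v\ll\sqrt d$. Another is whether equal power, which makes the volume term telescope, is necessary. The third is whether the dependence on $K$ and $1/\delta$ can be made polynomial.

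## A Proof of Theorem 1

**Conventions.** Set
$$\alpha=\sqrt T,\qquad\varepsilon=\eta/\alpha,\qquad\ell=\log T,\qquad R=3\sqrt K+1 .$$
The symbols $C$ and $O(\cdot)$ hide factors bounded by a power of $K$ whose exponent depends only on $L$. We will fix a parameter $c$, equal to a sufficiently large negative power of $K$. We write $C_0$ for factors that do not depend on $c$. The constant $C_*$ is chosen last. By (2), we may then assume
$$C\ell\le\eta^{-1/100},\qquad \ell\ge C_*^2\Delta^{-1}\log^2(1/\eta),\qquad\alpha\ge\eta^{-100}.\tag{3}$$

Let $\varphi=\Phi'$ and $S(t)=\mathbb E\,\mathrm{ReLU}(t+g)=t\Phi(t)+\varphi(t)$, so that $S'=\Phi$. Let $\Pi$ be the projection onto the span of the means. Let $\mathcal U$ be the product of this span with $\mathbb R$, of dimension $q\le K+1$. The vectors
$$z_k=(\mu_k/\sqrt v,\,1)/\sqrt2\in\mathcal U$$
have norm one, and $0\le z_j\cdot z_k\le1-\Delta/2$ for $j\neq k$.

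### A.1 Reduction to one neuron

Index the training samples by $t<T$, and let sample $T$ be a test sample. Write $k_t$ for the state of sample $t$, and $e_t$ for the error that the actual network makes on it after $t$ steps.

Take an auxiliary probability space, with expectation $\mathbf E$. It carries a copy $(\varsigma,w,b)$ of one neuron's initialization and independent standard Gaussians $g'\in\mathcal U$ and $g_0,\dots,g_T\in\mathbb R$. Define the *ideal neuron* by
$$u_0=\sqrt2(\sqrt v\,\Pi w,\,b)+\alpha^{-7/2}g',\qquad u_{t+1}=u_t+\varepsilon e_t\varsigma\chi_tz_{k_t},\qquad\chi_t=\mathbf 1\{u_t\cdot z_{k_t}+g_t>0\}.$$
Under $\mathbf E$, the sequence $(e_t,k_t)$ is frozen. The term $g'$ appears only in the analysis, where it makes the initial entropy finite.

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathcal U$-valued variables on the auxiliary space. We write $\|\cdot\|$ for $L^2(\mathbf E)$ norms and operator norms, and $|\cdot|$ for Euclidean norms. For $u\in\mathcal H$, put
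$$G_k(u)=\mathbf E[\varsigma S(u\cdot z_k)],\qquad J_k(u)=\varsigma\Phi(u\cdot z_k)z_k,\qquad r(u)=f-\alpha G(u)\in\mathbb R^K .$$
Then $J_k=\nabla G_k$ has norm at most one and is $1$-Lipschitz on $\mathcal H$. We view $J(u)$ as a map $\mathcal H\to\mathbb R^K$, with adjoint $J(u)^*\rho=\sum_k\rho_kJ_k(u)$. Set $r_t=r(u_t)$. Admissibility gives $|r_0|\le R-1$.

**Lemma 1 (Reduction).** *There is an event $\mathcal E$ of probability at least $1-C\alpha^{-10}$ on which the following holds for each $t\le T$. If $|e_i|\le R+1$ for all $i<t$, then $|e_t-r_t(k_t)|\le\alpha^{-1/2}$, and $|a_h|\le2\alpha/n$ for all $h$ up to time $t$.*

The proof is in Appendix B. Define the stopping time
$$\tau=T\wedge\min\{t:\ |r_t|>R\ \text{ or }\ \|u_t-u_0\|>1\}.$$
On $\mathcal E$, induction gives $|e_t|\le R+1$ for $t<\tau$, so the conclusion of Lemma 1 holds for $t\le\tau$. One step changes $r_t$ by at most $C\eta$. Hence $|r_\tau|\le R+1$ and $\|u_\tau\|\le C$.

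We work on $\mathcal E$ from now on. All martingales below use $r_t(k_t)$ in place of $e_t$ and are stopped at $\tau$. Since $k_t$ is uniform and independent of the past, they are defined without reference to $\mathcal E$.

When a step $t<\tau$ is fixed, we drop its index, write $z=z_k$, and mark time $t+1$ with a prime. We have
$$u'-u=\varepsilon eJ_k(u)+\nu,\qquad\nu=\varepsilon e\varsigma\,(\chi-\Phi(u\cdot z))\,z,$$
and $\nu$ has mean zero given the past of the ideal neuron. Let $\hat u\in\mathcal H$ be a function of that past, and put $X=\alpha\|u-\hat u\|^2$ and $X'=\alpha\|u'-\hat u\|^2$. Taylor's formula gives $|\alpha\langle J_k(u),u-\hat u\rangle-r_k(\hat u)+r_k(u)|\le X$. Therefore
$$X'-X\le2\varepsilon e\,\big(r_k(\hat u)-r_k(u)\big)+C_0\varepsilon(X+\eta).\tag{4}$$

### A.2 Entropy production

Define
$$W_t=\mathbf E\big[\chi_t-\Phi(u_t\cdot z_{k_t})\,\big|\,\varsigma,u_{t+1}\big],\qquad\omega_t=\|W_t\|+1/\alpha .$$
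Note that $\varepsilon\le\omega_t$.

**Lemma 2 (Entropy inequality).** $\sum_{t<\tau}\omega_t^2\le C\ell$.

*Proof.* Let $H_t$ be the differential entropy of $u_t$ given $\varsigma$. Because of $g'$, we have $H_0\ge-C\ell$. Comparison with the standard Gaussian gives $H_\tau\le\frac q2\log2\pi+\frac12\|u_\tau\|^2\le C$.

Fix a step. Given $\varsigma$, the map $(u,\chi)\mapsto(u',\chi)$ is a translation for each value of $\chi$. The chain rule thus gives
$$H'-H=\mathrm{Ent}(\chi\mid\varsigma,u)-\mathrm{Ent}(\chi\mid\varsigma,u'),$$
where $\mathrm{Ent}$ is Shannon entropy. Let $\pi(\cdot\mid u)$ be the Bernoulli law with mean $\Phi(u\cdot z)$. It is the law of $\chi$ given $(\varsigma,u)$. Let $\mathcal I$ be the expected relative entropy of the law of $\chi$ given $(\varsigma,u')$ with respect to $\pi(\cdot\mid u')$. Then
$$H'-H=\mathcal I+\mathbf E\log\frac{\pi(\chi\mid u')}{\pi(\chi\mid u)}=\mathcal I+\mathbf E\Big[\Phi(u\cdot z)\log\frac{\Phi(u\cdot z+\varepsilon e\varsigma)}{\Phi(u\cdot z)}\Big].$$
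Here we used $|z|=1$, and $u'=u$ when $\chi=0$. Since $(\log\Phi)''\ge-1$, the last expectation is at least $\varepsilon e\,\mathbf E[\varsigma\varphi(u\cdot z)]-\varepsilon^2e^2/2$.

The identity $\varphi(t)=S(t)-t\Phi(t)$ gives $\mathbf E[\varsigma\varphi(u\cdot z)]=G_k(u)-\langle J_k(u),u\rangle$. Moreover $|G_k(u)|\le C/\alpha$ and $2\varepsilon e\langle J_k(u),u\rangle\le\|u'\|^2-\|u\|^2$. Hence
$$\mathcal I\le\big(H'+\tfrac12\|u'\|^2\big)-\big(H+\tfrac12\|u\|^2\big)+C/T .$$
Summing gives $\sum_{t<\tau}\mathcal I_t\le C\ell$. By Pinsker's inequality, $\|\mathbf E[\chi\mid\varsigma,u']-\Phi(u'\cdot z)\|^2\le\mathcal I/2$. So $\|W\|\le\sqrt{\mathcal I}+C\varepsilon$, and the claim follows because $T=\alpha^2$. ∎

Write $\kappa=\Phi(u\cdot z)(1-\Phi(u\cdot z))$, and let $\partial_z$ be the derivative in the direction $z$.

**Lemma 3 (Integration by parts).** *Let $\psi=\psi(\varsigma,u)$ be bounded, with $|\partial_z\psi|\le A_1$ and $|\partial_z^2\psi|\le A_2$. Then*
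$$\big|\varepsilon e\,\mathbf E[\kappa\,\partial_z\psi]-\mathbf E[\varsigma\psi W]\big|\le C\varepsilon\,(A_1\omega+A_2\varepsilon).$$

*Proof.* We compute $\mathbf E[\varsigma\psi(\varsigma,u')(\chi-\Phi(u\cdot z))]$ in two ways. Conditioning on $(\varsigma,u')$ gives $\mathbf E[\varsigma\psi(\varsigma,u')W]=\mathbf E[\varsigma\psi W]+O(\varepsilon A_1\|W\|)$. Expanding $\psi$ around $u$ and conditioning on $(\varsigma,u)$ gives $\varepsilon e\,\mathbf E[\kappa\,\partial_z\psi]+O(\varepsilon^2A_2)$. ∎

### A.3 Descent at the proximal point

The usual descent estimate allows the loss to grow by order $\eta^2$ per step, which is too much over $T$ steps. Passing to the proximal point removes these fast fluctuations.

Let $\mathcal L(u)=\max_{|\rho|\le2R}\{\rho\cdot r(u)-|\rho|^2/2\}$. This is an increasing function of $|r(u)|$, equal to $|r(u)|^2/2$ when $|r(u)|\le2R$. The function $\mathcal L/\alpha+R\sqrt K\|\cdot\|^2$ is a maximum of convex functions. So for $c\le1/(4R\sqrt K)$ the problem
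$$M(u)=\min_{\hat u\in\mathcal H}\Big\{\mathcal L(\hat u)+\frac\alpha{2c}\|\hat u-u\|^2\Big\}$$
is strongly convex, and its minimizer $\bar u$ is $2$-Lipschitz in $u$.

Put $\rho=r(\bar u)$, $\bar J=J(\bar u)$ and $p=\bar J^*\rho$. When $|r(u)|\le R+1$, comparison with $\hat u=u$ and the first-order condition give
$$\bar u=u+cp,\qquad|\rho|^2+c\alpha\|p\|^2=2M(u)\le|r(u)|^2.\tag{5}$$
Define the random symmetric matrices
$$A=\varsigma\sum_j\rho_j\,\varphi(\bar u\cdot z_j)\,z_jz_j^\top,\qquad B=(I-cA)^{-1},$$
and note that $\|cA\|\le1/2$. Read pointwise, (5) says that $\bar u=u+c\varsigma\sum_j\rho_j\Phi(\bar u\cdot z_j)z_j$. For the given $\rho$, this makes $\bar u$ a smooth function of $u$ for each $\varsigma$. Its Jacobian is $B$, and its next two derivatives are bounded by $C$.

The operator $\mathcal M=B^{-1}+c\alpha\bar J^*\bar J$ on $\mathcal H$ satisfies $\mathcal M\succeq\frac12I+c\alpha\bar J^*\bar J$. Hence
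$$\|\mathcal M^{-1}\|\le2,\qquad\|\mathcal M^{-1}\bar J^*\|\le\sqrt{\frac2{c\alpha}},\qquad\|\bar J\mathcal M^{-1}\bar J^*\|\le\frac1{c\alpha},\qquad\|c\alpha\,\mathcal M^{-1}\bar J^*\bar J\|\le4.\tag{6}$$
The last operator equals $I-\mathcal M^{-1}B^{-1}$, which gives its bound.

For a step $t<\tau$, let $Z=r_k(u)\,\mathcal M^{-1}J_k(u)$, and let $\bar Z$ be its average over $k$.

**Lemma 4 (One step).** *We have $\|Z\|\le C\alpha^{-1/2}$ and $\|K\bar Z-p\|\le\|p\|/2$. On $\mathcal E$,*
$$\bar u'-\bar u=B\nu+\varepsilon Z+O(\varepsilon\omega)\quad\text{in }\mathcal H,\tag{7}$$
$$\tfrac12|\rho'|^2-\tfrac12|\rho|^2=-\eta\langle p,Z\rangle+O\big(\eta\,\omega\|p\|+\eta\,\omega^2\big).\tag{8}$$

*Proof.* By (5), $\|J_k(u)-\bar J_k\|\le c\|p\|\le C\alpha^{-1/2}$. Together with (6), this bounds $Z$.

Next, $K\bar Z=\mathcal M^{-1}J(u)^*r(u)$. Taylor's formula gives $r(u)=\rho+c\alpha\bar Jp+\vartheta$ with $|\vartheta|\le C_0\alpha c^2\|p\|^2$. Thus
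$$J(u)^*r(u)=\mathcal Mp+cAp+\bar J^*\vartheta+(J(u)-\bar J)^*r(u).$$
By (6) and $\sqrt{c\alpha}\|p\|\le R$, we get $\|K\bar Z-p\|\le C_0c\|p\|$. This is at most $\|p\|/2$ for small $c$.

*Step 1: size of the increments.* Write $D=\bar u'-\bar u$ and $\dot\rho=\rho'-\rho$. The Lipschitz bound gives $\|D\|\le C\varepsilon$. Subtracting the first-order conditions at the two times gives $|D|\le C(\varepsilon+|\dot\rho|)$ pointwise. Expanding that difference gives
$$B^{-1}D=\nu+\varepsilon eJ_k(u)+c\bar J^*\dot\rho+F,\qquad|F|\le C(\varepsilon+|\dot\rho|)\,|D|\ \text{ pointwise}.\tag{9}$$
Let $\tilde D=D-B\nu$ and $Q=G(\bar u')-G(\bar u)-\bar JD$, so that $|Q|\le C\varepsilon^2$. Since $\nu$ is conditionally centered, $\bar JB\nu=0$. Therefore
$$\dot\rho=-\alpha(\bar J\tilde D+Q),\qquad\mathcal M\tilde D=\varepsilon eJ_k(u)+F-c\alpha\bar J^*Q.\tag{10}$$
The right side of the second equation has the form $\bar J^*O(\varepsilon)+O(\varepsilon\alpha^{-1/2}+\varepsilon|\dot\rho|)$. By (6) and the first equation, $|\dot\rho|\le C\varepsilon+C\varepsilon\sqrt\alpha\,|\dot\rho|$. As $C\varepsilon\sqrt\alpha\le1/2$, we obtain
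$$|\dot\rho|\le C\varepsilon,\qquad\|\tilde D\|\le C\varepsilon\alpha^{-1/2},\qquad\text{and pointwise}\quad|D|\le C\varepsilon,\quad|F|\le C\varepsilon^2 .$$

*Step 2: the second-order term.* We have $Q_j=\frac12\mathbf E[\varsigma\varphi(\bar u\cdot z_j)(z_j\cdot D)^2]+O(\varepsilon^3)$. Insert $D=B\nu+\tilde D$. By (9), $\tilde D-BF$ is a function of $(\varsigma,u)$, so the cross term is $O(\varepsilon^3)$. The term quadratic in $\tilde D$ is $O(\varepsilon^2/\alpha)$. Hence
$$Q_j=\tfrac12\varepsilon^2e^2\,\mathbf E\big[\kappa\,\varsigma\varphi(\bar u\cdot z_j)(z_j\cdot Bz)^2\big]+O(\varepsilon^2\omega).$$
Apply Lemma 3 to $\psi=\bar J_j\cdot Bz$, whose derivative is
$$\partial_z\psi=\varsigma\varphi(\bar u\cdot z_j)(z_j\cdot Bz)^2+\bar J_j\cdot\partial_z(Bz).$$
This yields
$$Q=\bar JY+O(\varepsilon^2\omega),\qquad Y=\tfrac12\varepsilon e\,\varsigma W\,Bz-\tfrac12\varepsilon^2e^2\kappa\,\partial_z(Bz),\qquad\|Y\|\le C\varepsilon\omega .$$

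*Step 3: conclusion.* Substituting in (10) and using (6) gives $\tilde D=\varepsilon e\,\mathcal M^{-1}J_k(u)+O(\varepsilon\omega)$. Replacing $e$ by $r_k(u)$ costs at most $C\varepsilon/\alpha$, which proves (7). Finally,
$$\rho\cdot\dot\rho=-\alpha\langle p,\tilde D+Y\rangle+O(\alpha\varepsilon^2\omega).$$
Both $\alpha\varepsilon^2\omega$ and $|\dot\rho|^2$ are $O(\eta\omega^2)$, so (8) follows. ∎

**Lemma 5 (Descent).** *Outside an event of probability $C/\alpha$, for all $t_1\le t_2\le\tau$,*
$$|\rho_{t_2}|^2+\frac{\eta}{2K}\sum_{t_1\le t<t_2}\|p_t\|^2\le|\rho_{t_1}|^2+C\eta\ell,\tag{11}$$
*and $\|u_\tau-u_0\|\le C\sqrt\eta$.*

*Proof.* The martingale increments $\langle p_t,\bar Z_t-Z_t\rangle$ are bounded by $C\alpha^{-1/2}\|p_t\|$. Apply Hoeffding's lemma and Markov's inequality to the associated exponential supermartingale, and take a union bound over intervals. With probability at least $1-C/\alpha$, on every interval,
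$$\sum\langle p_t,\bar Z_t-Z_t\rangle\le\frac C\alpha\sum\|p_t\|^2+3\ell .$$
Now sum (8). Use $\langle p,\bar Z\rangle\ge\|p\|^2/(2K)$, Young's inequality for the term $\omega\|p\|$, and Lemma 2. This gives (11). In particular, $\sum_{t<\tau}\|p_t\|^2\le C/\eta$.

Next sum (7) over $t<\tau$. There are four contributions.

- The terms $B_t\nu_t$ are orthogonal in $\mathcal H$ and contribute at most $C\varepsilon\sqrt T=C\eta$.
- By Cauchy–Schwarz, the terms $\varepsilon\bar Z_t$ contribute at most $C\varepsilon\sqrt{T/\eta}=C\sqrt\eta$.
- By Lemma 2, the error terms contribute at most $C\eta\sqrt\ell$.
- The expected squared norm of $\sum_{t<\tau}(Z_t-\bar Z_t)$ is at most $CT/\alpha=C\alpha$. With probability at least $1-C/\alpha$, this sum has norm at most $\alpha$ and contributes at most $\eta$.

Since $\|u_t-\bar u_t\|\le C\alpha^{-1/2}$ for $t\le\tau$, the lemma follows. ∎

### A.4 Short-time stability

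We now transfer bounds from the proximal point to the iterate.

**Lemma 6.** *Outside an event of probability $1/\alpha$, the following holds. Let $t_0<t\le\tau$ and $\hat u\in\{u_{t_0},\bar u_{t_0}\}$. Put $X=\alpha\|u_{t_0}-\hat u\|^2$ and $\theta=\varepsilon(t-t_0)$, and assume $\theta\le1/C_0$. Then*
$$|r_t|\le|r(\hat u)|+C_0\big(\sqrt{X/\theta}+X+\theta+\sqrt{\eta\ell}\,\big).$$

*Proof.* No constant in this proof depends on $c$. By (4) and Grönwall's inequality, $\alpha\|u_i-\hat u\|^2\le C_0(X+\theta)$ for $t_0\le i\le t$. Let $\hat J=J(\hat u)$, $\Gamma=\hat J\hat J^*$ and $\tilde r_i=r(\hat u)-\alpha\hat J(u_i-\hat u)$. Then $|\tilde r_i-r_i|\le C_0(X+\theta)$.

Let $\Xi_i=r_i(k_i)\mathbf e_{k_i}-r_i/K$, where $\mathbf e_k$ is a coordinate vector. This is a martingale increment of norm at most $2R$. Since $\hat J\nu_i=0$, we have $\tilde r_{i+1}=\tilde r_i-\eta e_i\hat JJ_{k_i}(u_i)$, that is,
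$$\tilde r_{i+1}=\Big(I-\frac\eta K\Gamma\Big)\tilde r_i-\eta\Gamma\,\Xi_i+\eta\Gamma\,O\big(X+\theta+\alpha^{-1/2}\big)+\eta\hat J\,O\big(\sqrt{(X+\theta)/\alpha}\big).$$

Solve this recursion over $m=t-t_0$ steps, starting from $r(\hat u)-\alpha\hat J(u_{t_0}-\hat u)$. The image of $r(\hat u)$ has norm at most $|r(\hat u)|$. We bound the other terms along a unit eigenvector of $\Gamma$, with eigenvalue $\lambda\in[0,K]$. The component of $\hat Jh$ along it is at most $\sqrt\lambda\|h\|$. With $\varrho=1-\eta\lambda/K$ and $\eta m=\alpha\theta$,
$$\sum_{i<m}\eta\lambda\varrho^i\le K,\qquad\sum_{i<m}\eta\sqrt\lambda\,\varrho^i\le\sqrt{K\alpha\theta},\qquad\sqrt\lambda\,\varrho^m\le\sqrt{\frac K{\alpha\theta}},\qquad\sum_{i<m}(\eta\lambda\varrho^i)^2\le K^2\eta .$$
The first two bounds show that the two error terms contribute at most $C_0(X+\theta+\alpha^{-1/2})$. The third shows that the rest of the initial condition contributes at most $\sqrt{KX/\theta}$. By the fourth and Azuma's inequality, the martingale contributes at most $C_0\sqrt{\eta\ell}$, except with probability $T^{-4}$. A union bound over $t_0$, $t$, $\hat u$ and the eigenvectors finishes the proof. ∎

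**Consequence: $\tau=T$.** Work on the events of Lemmas 5 and 6, and let $m=\lceil c^{1/3}/\varepsilon\rceil$. If $\tau\le m$, apply Lemma 6 with $t_0=0$ and $\hat u=u_0$. Otherwise, apply it with $t_0=\tau-m$ and $\hat u=\bar u_{t_0}$. In the second case, $X\le cR^2$ by (5), and $|r(\hat u)|\le|r_0|+C\sqrt{\eta\ell}$ by (11). In both cases,
$$|r_\tau|\le R-1+C_0c^{1/3}+C\sqrt{\eta\ell}.$$
We fix $c$ small enough that $C_0c^{1/3}\le1/2$. Then $|r_\tau|<R$. Also $\|u_\tau-u_0\|<1$ by Lemma 5. Neither stopping condition is met, so $\tau=T$.

### A.5 Non-degeneracy

**Lemma 7.** *For every $t<\tau$, $\ |e_t\,\rho_t(k_t)|\le C\eta+C\eta^2\omega_t/\varepsilon$.*

*Proof.* The claim is clear if $|\rho_k|<\eta$, so assume $|\rho_k|\ge\eta$. Define
$$V(u)=\sum_j\rho_j\,(z_j\cdot z)\,\Phi(u\cdot z_j),\qquad\Lambda=\sqrt{12\Delta^{-1}\log(1/\eta)} .$$
Fix a smooth function $\Theta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With $u^\perp=u-(u\cdot z)z$, set
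$$\psi(u)=\int_0^{u\cdot z}\Theta(\sigma/\Lambda)\;\Theta\big(\alpha^{1/4}V(u^\perp+\sigma z)\big)\,d\sigma .$$
Then $0\le\partial_z\psi\le1$ and $|\partial_z^2\psi|\le C\alpha^{1/4}$. By Lemma 8 in Appendix B, $|\psi|\le\eta^2$.

Since $\varsigma V(\bar u)=z\cdot p$, (5) gives $\|V(u)\|\le C\alpha^{-1/2}$. So $|V(u)|\le\frac12\alpha^{-1/4}$ with $\mathbf E$-probability at least $3/4$. Also $\|u\cdot z\|\le\|u_0\cdot z\|+1\le L'$, where $L'$ depends only on $L$. So $|u\cdot z|\le2L'\le\Lambda/2$ with probability at least $3/4$.

When both events occur, $\partial_z\psi=1$ and $\kappa\ge1/C$. Thus $\mathbf E[\kappa\,\partial_z\psi]\ge1/C$. Lemma 3 now gives
$$|e|\le C\big(\eta^2\omega/\varepsilon+\omega+\alpha^{1/4}\varepsilon\big).$$
The claim follows from (3) and $|\rho_k|\le R$. ∎

### A.6 Generalization error

We work on $\mathcal E$ and on the events of Lemmas 5 and 6, so that $\tau=T$.

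**The residual becomes small.** Use $\bar u_t$ as a competitor in the definition of $M(u_{t+1})$, and apply (4) with $\hat u=\bar u_t$. This gives
$$r_t(k_t)^2\le\frac c\varepsilon\big(M(u_t)-M(u_{t+1})\big)+|e_t\rho_t(k_t)|+C\big(\alpha\|p_t\|^2+\eta\big).$$
Average over $t<T/2$. The telescoping term and the term $\alpha\|p_t\|^2$ each contribute at most $C/(\eta\alpha)\le\eta$. By Lemmas 7 and 2, the middle term contributes at most
$$C\eta+C\eta^2\frac{\sqrt{T\ell}}{\varepsilon T}\le C\eta\sqrt\ell .$$
By Azuma's inequality, the averages of $r_t(k_t)^2$ and $|r_t|^2/K$ differ by at most $C\sqrt{\ell/T}$, except with probability $1/\alpha$. Hence some $t_*<T/2$ satisfies $|\rho_{t_*}|^2\le|r_{t_*}|^2\le C\eta\ell$.

**The residual is small at time $T$.** By (11), $|\rho_t|^2\le C\eta\ell$ for all $t\ge t_*$, and $\sum_{t_*\le t<T}\|p_t\|^2\le C\ell$. Let $m=\lceil\eta^{1/4}/\varepsilon\rceil\le T/4$. Choose $t_0\in[T-2m,T-m]$ with $\|p_{t_0}\|^2\le C\ell/m$. Apply Lemma 6 with $\hat u=\bar u_{t_0}$. Here $X\le C\eta^{3/4}\ell$ and $\eta^{1/4}\le\theta\le3\eta^{1/4}$, so
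$$|r_T|\le C\eta^{1/4}\sqrt\ell\le\eta^{1/5}.$$

**From the residual to the test error.** Let $\mathcal A$ be the event that $|r_T|\le\eta^{1/5}$, that $|e_t|\le R+1$ for $t<T$, and that $|a_h|\le2\alpha/n$ throughout. It does not depend on the test sample, and we have shown that $\mathbb P(\mathcal A)\ge1-C/\alpha$. On $\mathcal A$, with $(w_h^0,b_h^0)$ the initial parameters,
$$|e_T|\le1+\frac{2\alpha}n\sum_h|w_h^0\cdot x_T+b_h^0|+C\eta\sum_{t<T}\frac{|x_t\cdot x_T+v|}{v}.$$
Each summand has fourth moment at most $C$, because $\mathbb E|x_T|^4\le Cd^2$ and $\mathbb E(x_t\cdot x_T)^4\le C(v^4+d^2)\le Cv^4$. So $\mathbb E[e_T^4\mathbf 1_{\mathcal A}]\le C\alpha^8$. By Cauchy–Schwarz and Lemma 1,
$$\mathbb E[e_T^2\mathbf 1_{\mathcal A\setminus\mathcal E}]\le C/\alpha .$$
By Markov's inequality, the same expectation, taken over the test sample only, is at most $\alpha^{-1/2}$ except with probability $C\alpha^{-1/2}$. On $\mathcal A\cap\mathcal E$ we have $|e_T|\le\eta^{1/5}+\alpha^{-1/2}$.

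The test error is therefore at most $2\eta^{2/5}+\alpha^{-1/2}\le\eta^{1/3}$, with probability at least $1-C\alpha^{-1/2}\ge1-T^{-1/5}$. This proves Theorem 1. ∎

## B Technical Lemmas

The next lemma uses a classical interpolation argument of Remez type.

**Lemma 8 (Sublevel sets).** *Let $|\rho|\le R$, $|\rho_k|\ge\eta$ and $z=z_k$. Let $V$ and $\Lambda$ be as in Lemma 7. For each $u^\perp\perp z$, the set*
$$\{\sigma\in[-\Lambda,\Lambda]:\ |V(u^\perp+\sigma z)|\le\alpha^{-1/4}\}$$
*has Lebesgue measure at most $\eta^2$.*

*Proof.* The function $U(\sigma)=V(u^\perp+\sigma z)$ is entire. With $\lambda_j=z_j\cdot z$,
$$U'(\sigma)=\rho_k\varphi(\sigma)+\sum_{j\ne k}\rho_j\lambda_j^2\,\varphi(u^\perp\cdot z_j+\lambda_j\sigma).$$
Since $\lambda_j^2\le1-\Delta/2$ for $j\ne k$, the first term dominates on the imaginary axis:
$$\sqrt{2\pi}\,|U'(\mathrm i\Lambda)|\ge e^{\Lambda^2/2}\big(\eta-Ce^{-\Delta\Lambda^2/4}\big)\ge\eta^{-6}(\eta-C\eta^3).$$
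By Cauchy's estimate, $\max_{|\sigma|\le2\Lambda}|U|\ge1$. On the circle $|\sigma|=10\Lambda$ we have $|U|\le C(1+10\Lambda e^{50\Lambda^2})\le e^{51\Lambda^2}$.

Suppose the set has measure $\mathfrak m>0$, and let $m=\lceil50\Lambda^2\rceil$. Taking quantiles, choose points $\sigma_0<\dots<\sigma_m$ in the set with $|\sigma_i-\sigma_j|\ge|i-j|\,\mathfrak m/m$. Let $P$ be the polynomial of degree at most $m$ that interpolates $U$ at these points. For $|\sigma|\le2\Lambda$, Hermite's contour formula on the circle of radius $10\Lambda$ gives
$$|U(\sigma)-P(\sigma)|\le\tfrac54\,3^{-m-1}e^{51\Lambda^2}\le\tfrac12 .$$
Lagrange's formula gives
$$|P(\sigma)|\le\alpha^{-1/4}\sum_{i=0}^m\frac{(3\Lambda m/\mathfrak m)^m}{i!\,(m-i)!}\le\alpha^{-1/4}(17\Lambda/\mathfrak m)^m .$$
Hence $\mathfrak m\le17\Lambda\,(2\alpha^{-1/4})^{1/m}$. By (3), $\Lambda\le\sqrt\ell$ and $(2\alpha^{-1/4})^{1/m}\le e^{-\ell/(9m)}\le\eta^3$. So $\mathfrak m\le\eta^2$. ∎

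### B.1 Proof of Lemma 1

**Inner products.** From $\alpha^{14}\sqrt d\le v\le Ld$ we get $\sqrt v,\sqrt d\ge\alpha^{14}/C$. The variables $x_i\cdot x_t-\mu_{k_i}\cdot\mu_{k_t}-d\,\mathbf 1_{i=t}$ have second moments at most $Cd$, and $\mathbb E|\Pi\zeta_t|^2\le C$. By Chebyshev's inequality, with probability at least $1-C\alpha^{-10}$,
$$|x_i\cdot x_t-\mu_{k_i}\cdot\mu_{k_t}-d\,\mathbf 1_{i=t}|\le\alpha^7\sqrt d,\qquad|\Pi\zeta_t|\le\alpha^7\qquad\text{for all }i,t\le T.\tag{12}$$
Condition on data satisfying (12).

Call $\mathbf g^h=(w_h^0\cdot x_t+b_h^0)_{t\le T}$ the *input* of neuron $h$. The pairs $(\varsigma_h,\mathbf g^h)$ are i.i.d. The input of the ideal neuron is $\mathbf g^\circ=(u_0\cdot z_{k_t}+g_t)_{t\le T}$.

Given $(\varsigma,\tilde w,b)$, both inputs are Gaussian, and the covariance of $\mathbf g^\circ$ is at least the identity. By (12), their means and covariances differ entrywise by at most $C\alpha^{-7}$. By the formula for Gaussian relative entropy and Pinsker's inequality, the laws of $(\varsigma_h,\mathbf g^h)$ and $(\varsigma,\mathbf g^\circ)$ are within $C\alpha^{-5}$ in total variation.

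An input has sup-norm above $\alpha$ with probability at most $e^{-\alpha^2/C}$. As $n\le e^\alpha$, we may assume that this happens for no neuron.

**A uniform law of large numbers.** For a sequence $\mathbf c\in[-R-1,R+1]^T$, define recursively
$$P_t(\mathbf c;\varsigma,\mathbf g)=\mathbf g_t+\varepsilon\varsigma\sum_{i<t}\mathbf c_i\,\mathbf 1\{P_i>0\}\,z_{k_i}\cdot z_{k_t}.\tag{13}$$
Then $|P_t|\le C\alpha$ whenever $|\mathbf g|_\infty\le\alpha$. Call $(\varsigma,\mathbf g)$ *fragile* for $\mathbf c$ if $\min_t|P_t|\le\alpha^{-5}$. Since each $g_t$ is a fresh standard Gaussian, the ideal neuron is fragile with probability at most $C\alpha^{-3}$.

Suppose a neuron is not fragile, and each coefficient $\mathbf c_i\,z_{k_i}\cdot z_{k_t}$ in (13) is perturbed by $O(\alpha^{-7})$. By induction on $t$, no indicator changes, and each $P_t$ moves by at most $C\varepsilon T\alpha^{-7}\le\alpha^{-5}$.

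Take a grid of sequences $\mathbf c$ with mesh $\alpha^{-7}$. It has at most $e^{CT\ell}$ points. Apply Hoeffding's inequality with $n\ge\alpha^8$, a union bound, and the total variation bound. With probability at least $1-\alpha^{-10}$, for every grid point and every $t$:

- the fraction of fragile neurons is at most $C\alpha^{-3}\sqrt\ell$;
- the average of $\varsigma_h\mathrm{ReLU}(P_t(\mathbf c;\varsigma_h,\mathbf g^h))$ over $h$ is within $C\alpha^{-2}\sqrt\ell$ of $\mathbf E[\varsigma\,\mathrm{ReLU}(P_t(\mathbf c;\varsigma,\mathbf g^\circ))]$.

For the second statement, we truncate on $|\mathbf g|_\infty\le\alpha$, at exponentially small cost. Let $\mathcal E$ be the event that these two statements, (12), and the sup-norm bound all hold.

**The actual network.** Suppose $|e_i|\le R+1$ for $i<t$. By (1), the preactivation of neuron $h$ on sample $j\le t$ is
$$\mathbf g^h_j+\varepsilon\varsigma_h\sum_{i<j}e_i\,\chi_{h,i}\,\frac{a_h^i}{a_h^0}\,\frac{x_i\cdot x_j+v}{2v},$$
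where $a_h^i$ and $\chi_{h,i}$ are the values at step $i$. By induction, these preactivations are at most $C\alpha$ in absolute value, and $|a_h^j/a_h^0-1|\le Cn\gamma'T\le C\alpha^{-8}$. In particular, $|a_h^j|\le2\alpha/n$.

Let $\mathbf c$ be a grid point nearest to $(e_0,\dots,e_{t-1},0,\dots,0)$. By (12), up to time $t$ the actual recursion is an $O(\alpha^{-7})$ perturbation of (13). The same holds for the recursion satisfied by $u_j\cdot z_{k_j}+g_j$, and
$$\mathbf E[\varsigma\,\mathrm{ReLU}(u_t\cdot z_{k_t}+g_t)]=G_{k_t}(u_t).$$
In each of these two comparisons with (13), a neuron that is not fragile contributes an error of at most $C\alpha^{-5}$. A fragile neuron with $|\mathbf g|_\infty\le\alpha$ contributes at most $C\alpha$. Multiplying the averages by the output scale $\alpha$, we get
$$|e_t-r_t(k_t)|=|\mathrm{NN}(x_t)-\alpha G_{k_t}(u_t)|\le C\sqrt\ell/\alpha\le\alpha^{-1/2}.\qquad∎$$

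## C Deferred Proofs

**Proof of Proposition 1.** Reveal to the learner the partition and the latent bits of the training samples. The unknown signs are then independent a posteriori. Each is seen through $T$ uses of a channel of capacity at most $\beta^2$. By Pinsker's inequality, its posterior mean $\hat m_j$ satisfies $\mathbb E\hat m_j^2\le2T\beta^2$.

Given the training data and the test state $s$, the test coordinates are independent signs with means $\pm\beta\hat m_j$. Their relative entropy with respect to the uniform law is at most $\beta^2\sum_j\hat m_j^2$. So replacing the test input by an independent uniform vector changes the joint law by at most $\beta^2\sqrt{Td}\le v\sqrt{T/d}$ in total variation.

After this replacement, the error is at least $\mathrm{Var}(f)$. We may clip predictions to $[-1,1]$, so the loss lies in $[0,4]$. The bound follows. ∎

**Proof of Proposition 2.** Write $x=\mathsf Ms+\zeta$, where $\|\mathsf M\|\le\sqrt v$ and $\zeta\sim\mathcal N(0,I_d)$ is independent of $s$. At initialization, in probability as $d\to\infty$,
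$$|w_h|\to1,\qquad\mathsf M^\top w_h\to0,\qquad a_h,b_h=O(1)\qquad\text{for all }h.\tag{14}$$

Under (14), with probability $1-o(1)$ over $\zeta$, every activation $\chi_h$ takes the same value for all $2^N$ states $s$. For such $\zeta$, every function in the tangent space is affine in $s$, and so is the network. An affine function is orthogonal to $f$ and has square error at least one. This proves (a), by an argument like the one used for XOR in [JT20].

For (b), it suffices to show that one population step preserves (14). The parameters $a_h$ and $b_h$ change by $O(1)$. The weight $w_h$ changes by
$$\gamma a_h\big(\mathsf M\,\mathbb E[e\chi_hs]+\mathbb E[e\chi_h\zeta]\big).$$
Here $\gamma=O(1/v)$, and both expectations have norm $O(1)$ by Bessel's inequality. So $w_h$ changes by $O(v^{-1/2})$, and $\mathsf M^\top w_h$ changes by $O(|\mathbb E[e\chi_hs]|+v^{-1/2})$.

Under (14), $e\chi_h$ is within $o(1)$ in $L^1$ of $(f(s)-\mathrm{NN}(\zeta))\mathbf 1\{w_h\cdot\zeta+b_h>0\}$. This variable is uncorrelated with $s$, because $N\ge2$. Hence (14) is preserved. ∎
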